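\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ES}{\mathrm{ES}_{\tau}}
\newcommand{\cp}{\mathrm{Cap}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When does sparse spanning hold?\\ Tail risk and the number of assets that risk averters need}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a small set of assets serves every risk-averse long-only investor without any loss in a large factor economy, and how small the set can be. A vanishing fraction of the $p$ assets spans the market if and only if the expected shortfall of averaged idiosyncratic returns becomes negligible relative to that of systematic returns, uniformly over probability levels. For single-index economies with a smooth cross-section, we find the order of the minimal spanning set for all integrable return distributions. In a baseline Student economy, it has order $p^{3/5}$ if the tail of the market is at least as heavy as the idiosyncratic tail, and it contains every asset otherwise. With $k$ factors, regular tails and non-degenerate higher co-moments, if a single investor needs up to $n$ assets, the mean-variance frontier needs order $n^{3/2}$ and risk averters together need order $n^{1+k/2}$. Pricing errors of any order above $1/p$ then suffice for sparse spanning. The minimal expected utility loss from using only $q$ assets has order $q^{-2/(k+2)}$.
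\\[3mm]
\textbf{Keywords and phrases}: Stochastic dominance, sparse spanning, diversification, factor model, expected shortfall, short-sale constraints.
\\[3mm]
\textbf{JEL Classification:} C58, C61, D81, G11, G12.
\end{abstract}

\section{Introduction}

Since Evans and Archer (1968) and Elton and Gruber (1977), the question of how many stocks are enough has usually been answered in terms of variance. Arvanitis, Scaillet and Topaloglou (2024), hereafter AST, ask it for all risk averters at once. Building on Post (2002) and Arvanitis et al.\ (2019), they define sparse spanning under second-order stochastic dominance (SSD). It holds if every long-only portfolio of $p$ assets is dominated by a portfolio drawn from one fixed set of $q$ assets. Their estimate of the loss from this restriction reaches zero at 13 of 49 industry portfolios, at 25 of the FTSE 100 stocks, and at 45 of the S\&P 500 stocks.

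It is not obvious that such a property can hold in the population. With i.i.d.\ returns, every strict risk averter buys every asset (Samuelson (1967)). Moreover, spanning is an exact requirement on an infinite-dimensional class of utilities, some of which are sensitive only to the rarest losses. An asset is indispensable as soon as one such investor wants any amount of it. The theory in AST concerns estimation, and does not say when spanning occurs. We therefore ask four questions. For which return distributions does a vanishing fraction of the assets span the market? How many assets are needed? Does the answer differ from the mean-variance (MV) answer? How much is lost with fewer assets?

The closest results treat one objective at a time. Elton, Gruber and Padberg (1976) and Clarke, de Silva and Thorley (2011) describe long-only MV portfolios in the single-index model by a cut-off rule. Gunther, Kercheval and Sowunmi (2026) show that, with several factors, the minimum variance portfolio holds the assets whose loadings lie in a half-space. Kercheval and Sowunmi (2026) find the limiting fraction of assets in that portfolio for one factor. They credit an unpublished paper of Bernstein and Shkolnik with a similar result and with rates, and they list the multi-factor asymptotics as open. Laureti, Medo and Zhang (2010) derive an approximate square-root count for a Kelly investor facing independent assets. We know of no comparable result for the whole class of risk averters.

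Our first contribution is a necessary and sufficient condition for sparse spanning in a linear factor economy with dispersed alphas and betas (Theorem \ref{t:crit}). It compares the expected shortfall of an average of idiosyncratic returns with that of the systematic return, and requires only first moments. If it holds, the fraction of assets that anybody buys tends to zero. If it fails, a single investor buys a fixed fraction of the market. The condition is invisible to MV analysis. Of two economies with the same means and covariances, one may be spanned by order $p^{3/5}$ assets while the other needs all $p$.

Our second contribution is the order of the minimal spanning set (Theorem \ref{t:size}). For one factor we obtain it for all integrable return distributions. For $k$ factors we obtain it under a non-degeneracy condition and a tail condition that covers Gaussian, exponential and power tails. In the baseline case, the counts are
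\[
p^{\frac{2}{k+4}}\ \text{ for one investor},\qquad p^{\frac{3}{k+4}}\ \text{ for the MV frontier},\qquad p^{\frac{k+2}{k+4}}\ \text{ for all risk averters}
\]
(Theorem \ref{t:mv}). So the benefits of diversification remain limited outside the MV framework, which answers the motivating question of AST for these economies. However, extra factors lower the MV exponent and raise the SSD exponent. We also find the critical size of pricing errors, and the order of the diversification loss as a function of $q$ (Theorem \ref{t:loss}).

The main difficulty is that risk aversion is unbounded over the class, so idiosyncratic risk cannot be priced by a Taylor expansion of the utility. Dybvig (1983) and Grinblatt and Titman (1983) bound that price through restrictions on preferences. We bound it through the systematic risk that every long-only investor must carry. That background risk can create dominance is known from Pomatto, Strack and Tamuz (2020). Hyung and de Vries (2005) study how averaging reduces downside risk under power tails. Our measure of residual risk is a uniform version of the granularity adjustment of credit risk (Gouri\'eroux, Laurent and Scaillet (2000), Gordy (2003)). The counting uses coverings of convex bodies by caps, as in Dudley (1974) and B\'ar\'any and Larman (1988).

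Section 2 describes the economy. Section 3 gives the criterion, and Section 4 the size of the minimal spanning set. Section 5 treats the diversification loss and implications for empirical work. Section 6 concludes. Proofs are in the Appendix.

\section{Background: Stochastic Dominance in a Factor Economy}

Let $\U$ be the convex set of continuously differentiable functions $u$ on $\R$ whose derivative is strictly decreasing with values in $(0,1)$. We call its elements investors. For integrable $Z$ with quantile function $Q_Z$, the expected shortfall is $\ES(Z):=-\tau^{-1}\int_0^\tau Q_Z(t)\,dt$, $\tau\in(0,1]$.

\begin{defn}
$Z$ dominates $Z'$, written $Z\succeq Z'$, iff $\E(z-Z)_+\le\E(z-Z')_+$ for all $z\in\R$.
\end{defn}

We use the following standard facts (F\"ollmer and Schied (2016), Chs.\ 2 and 4). The relation $Z\succeq Z'$ is equivalent to $\E u(Z)\ge\E u(Z')$ for all $u\in\U$, and to $\ES(Z)\le\ES(Z')$ for all $\tau$. Expected shortfall is subadditive, positively homogeneous, and non-negative on centered variables. Dominance is preserved by adding an independent variable to both sides. Finally, $Z\succeq Z+\xi$ if $\E[\xi|Z]=0$, and $t\xi\succeq\xi$ if $\xi$ is centered and $0\le t\le1$.

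The return on asset $i=1,\dots,p$ is
\[
X_i=W_{\theta_i}+\eps_i,\qquad W_\theta:=\delta\alpha+\beta'(\gamma+F)\quad\text{for }\theta=(\alpha,\beta)\in\R\times\R^k .
\]
Here $F$ is a centered integrable vector of $k\ge1$ factors, and $\gamma$ collects their premia. The number $\delta=\delta_p\in(0,1]$ is the scale of the pricing errors. A portfolio is an element $\lambda$ of the unit simplex $\Lambda$ of $\R^p$. We write $X_\lambda$, $\eps_\lambda$ and $\theta_\lambda=(\alpha_\lambda,\beta_\lambda)$ for the $\lambda$-weighted sums, and $|\cdot|$ for the Euclidean norm.

\begin{assumption}[Cross-section]\label{a:cs}
The characteristics $\theta_i$ are i.i.d.\ with law $\Q$ on a compact convex set $\Theta\subset\R^{k+1}$ with non-empty interior. For some $\omega\ge0$, $\Q$ has a density lying between two positive multiples of $\mathrm{dist}(\theta,\partial\Theta)^\omega$.
\end{assumption}

The baseline case is $\omega=0$. The characteristics are drawn once and are known to investors. ``Almost surely'' refers to this draw, whereas $\E$ and $\Pp$ refer to returns. The set of possible loadings $\beta$ is denoted by $\B$.

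\begin{assumption}[Residuals]\label{a:res}
$F,\eps_1,\eps_2,\dots$ are independent. There are a centered non-degenerate variable $\zeta$ and a number $\rho\in(0,1]$ such that $\rho\zeta\succeq\eps_i\succeq\zeta$ for all $i$.
\end{assumption}

So the residuals are centered, and their volatilities and shapes may vary across assets. Let $\bar\zeta_n$ be the mean of $n$ independent copies of $\zeta$, independent of $F$. By averaging over permutations, it dominates every other convex combination of those copies. Hence $\bar\zeta_{n+1}\succeq\bar\zeta_n$, and
\begin{equation}\label{e:conc}
t\rho\,\bar\zeta_n\succeq\eps_\lambda\quad\text{whenever $\lambda$ puts weight at least $t$ on a set of at most $n$ assets.}
\end{equation}

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $p$, on $\tau$ or on the investor. We write $a_p\lesssim b_p$ if, almost surely, $a_p\le Cb_p$ for all large $p$. We write $a_p\asymp b_p$ if this holds in both directions.

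\section{Sparse SSD Spanning: A Necessary and Sufficient Condition}

Let $\Lambda_I$ be the set of portfolios supported on $I\subset\{1,\dots,p\}$.

\begin{defn}
The set $I$ spans iff for each $\lambda\in\Lambda$ there is $\kappa\in\Lambda_I$ with $X_\kappa\succeq X_\lambda$. The spanning number $q_p$ is the smallest size of a spanning set.
\end{defn}

Thus Definition 3 of AST holds for a given $q$ iff $q\ge q_p$. Allowing a riskless asset adds at most one to the spanning number, since dominance is preserved by increasing affine maps.

\begin{lem}\label{l:union}
Under Assumption \ref{a:res}, each $u\in\U$ has a unique optimal portfolio $\lambda(u)$. A set spans iff it contains the support of every $\lambda(u)$.
\end{lem}

Let $s_p\le q_p$ be the largest support size among the $\lambda(u)$. For an investor $u$, put
\begin{equation}\label{e:ell}
Y:=X_{\lambda(u)},\qquad m:=\frac{u'(Y)}{\E u'(Y)},\qquad \ell_u(\theta):=\E[m(W_\theta-Y)].
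\end{equation}
The function $\ell_u$ is affine, with gradient $(\delta,\gamma+\E[mF])$. Part (a) of the next lemma extends the MV cut-off rule.

\begin{lem}\label{l:cut}
Suppose that Assumption \ref{a:res} holds.
(a) Investor $u$ holds asset $i$ iff $\ell_u(\theta_i)>0$.
(b) If $\ell_u(\theta)\le0$ for all $u\in\U$, then $X_\lambda\succeq W_\theta$ for some $\lambda\in\Lambda$.
\end{lem}

We measure systematic tail risk at a benchmark loading.

\begin{assumption}[Benchmark]\label{a:bench}
There are $\beta_0$ in the interior of $\B$ and $C_0<\infty$ such that $\ES(\beta_0'F)\le C_0(1+\ES(\beta'F))$ for all $\beta\in\B$ and all $\tau$.
\end{assumption}

This holds if $k=1$, or if $F$ is elliptical with non-singular dispersion, provided that $0\notin\partial\B$. Define the tail ratio
\[
R(n):=\sup_{0<\tau\le1}\frac{\ES(\bar\zeta_n)}{1+\ES(\beta_0'F)}\in(0,\infty].
\]
It is non-increasing in $n$. At each fixed $\tau$, the numerator tends to zero by the law of large numbers. What matters is uniformity in $\tau$.

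\begin{thm}\label{t:crit}
Suppose that Assumptions \ref{a:cs}--\ref{a:bench} hold and that $\delta$ is fixed.
\begin{enumerate}
\item[(a)] If $R(n)\to0$, then $q_p/p\to0$ almost surely.
\item[(b)] Otherwise, $q_p\asymp s_p\asymp p$.
\item[(c)] For every $p$, asset $j$ belongs to every spanning set if $\sup_\tau\ES(\bar\zeta_p)/(1+\ES(\beta_j'F))=\infty$. This part uses only Assumption \ref{a:res}.
\end{enumerate}
\end{thm}

The criterion is unchanged if $F$ or $\zeta$ is rescaled. So the share of variance explained by the factors is irrelevant. If the worst outcomes of a diversified portfolio are systematic, even a very cautious investor prefers a better loading to a larger number of stocks. If they remain idiosyncratic, she keeps adding stocks.

The criterion fails if $\beta_0'F$ is bounded below, since $\ES(\bar\zeta_n)\to-\operatorname{ess\,inf}\zeta>0$ as $\tau\to0$. In particular, it fails if $0$ is interior to $\B$, so that the factors can be hedged without short sales. Limited liability is nevertheless compatible with sparse spanning when residual risk scales with the market; see Proposition \ref{p:dep}.

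\section{The Minimal Spanning Set: Sharp Rates}

\subsection{The General Formula}

The rates depend on how much tail risk an equally weighted portfolio of $n$ stocks adds to the systematic return. We measure it by the granularity index
\begin{equation}\label{e:G}
G(n):=\frac1n+\sup_{\beta\in\B}\ \sup_{0<\tau\le1}\frac{\ES(\beta'F+2\bar\zeta_n)-\ES(\beta'F)}{1+\ES(\beta'F)} .
\end{equation}
The term $1/n$ and the factor $2$ simplify the proofs. The rates also depend on the shape of $\Theta$.

\begin{assumption}[Smoothness]\label{a:smooth}
$\Theta$ has a $C^2$ boundary with positive curvature.
\end{assumption}

Ellipsoids are the leading example. Lower bounds require that investors can disagree about the price of each factor. Call a loading $\beta$ \emph{non-separating} if no $v\ne0$ satisfies $\E[v'F\,|\,\beta'F]=0$. This excludes the conditional mean restriction behind the fund separation of Ross (1978). It holds if the co-moment vectors $\E[F(\beta'F)^r]$, $r=1,\dots,k$, exist and are linearly independent.

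\begin{assumption}[Non-separation]\label{a:sep}
$\delta_p\to\delta_*\in[0,1]$. For some $u_*\in\U$ with a continuous, bounded and negative second derivative, $\E u_*(\delta_*\alpha+\beta'(\gamma+F))$ is maximized over $\Theta$ at a point whose loading $\beta_*$ is non-separating and interior to $\B$.
\end{assumption}

If $\delta_*>0$, interiority follows from Assumption \ref{a:smooth}, because the unique normal at the maximizer has a positive first coordinate. Hence Assumption \ref{a:sep} is automatic for fixed $\delta$, one non-degenerate factor and $\B\subset(0,\infty)$. If $\delta_*=0$, it says that $\gamma$ is the vector of premia required by an investor with loading $\beta_*$.

Put $d:=1+\omega+k/2$ and
\begin{equation}\label{e:h}
h_p:=\min\Big\{1,\ \min_{n\ge1}\Big[\Big(\frac np\Big)^{1/d}+\frac{G(n)}{\delta_p}\Big]\Big\}.
\end{equation}
Up to a constant, $h_p$ is the greatest distance from $\partial\Theta$ at which an asset is bought. The first term in brackets is the depth an investor must reach to find $n$ assets. The second is the cost of holding only $n$.

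\begin{thm}\label{t:size}
Suppose that Assumptions \ref{a:cs}, \ref{a:res} and \ref{a:smooth} hold. Then $s_p\lesssim p\,h_p^{\,d}$ and $q_p\lesssim p\,h_p^{1+\omega}$. Suppose further that Assumption \ref{a:sep} holds, and that either (i) $k=1$ and $\B\subset(0,\infty)$, or (ii) $G(n)=O(1/n)$. Then
\[
s_p\asymp p\,h_p^{\,d},\qquad q_p\asymp p\,h_p^{1+\omega}.
\]
\end{thm}

Case (i) places no restriction on the tails. In case (ii), which we call regular, $h_p\asymp(1+p\delta_p)^{-1/(d+1)}$. For $\omega=0$ this gives
\[
q_p\asymp p\,(1+p\delta_p)^{-\frac{2}{k+4}} .
\]
So $q_p/p\to0$ iff $p\delta_p\to\infty$. The arbitrage pricing bound of Ross (1976) on the sum of squared pricing errors allows $\delta_p$ of order $p^{-1/2}$. Errors far below that bound already leave almost every asset without a buyer.

The regular case covers the usual models.

\begin{prop}\label{p:reg}
Let $\zeta$ have finite variance. Suppose that each $\beta'F$, $\beta\in\B$, is the sum of a centered variable $S$ and an independent, possibly zero, remainder. Let $f$ and $\Phi$ be the density and the distribution function of $S$. Then $G(n)=O(1/n)$ if one of the following holds, with constants uniform in $\beta$:
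\begin{enumerate}
\item[(a)] $S$ is Gaussian with variance at least $c$, and $\E\exp(c\zeta^2)<\infty$;
\item[(b)] $f\le C\Phi$, and $\E\exp(c|\zeta|)<\infty$;
\item[(c)] $f\le C$ and, for some $\nu>1$ and all $x\ge1$,
\[
\Phi(-x)\ge cx^{-\nu},\qquad f(-x)\le Cx^{-\nu-1},\qquad \Pp(\zeta\le-x)\le Cx^{-\nu}.
\]
\end{enumerate}
\end{prop}

\begin{cor}\label{c:table}
Let Assumptions \ref{a:cs}, \ref{a:res} and \ref{a:smooth} hold with $k=1$, $\omega=0$, $\B\subset(0,\infty)$ and fixed $\delta$. For any positive scales of $F$ and $\zeta$:
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Factor $F$ & Residual $\zeta$ & Spanning number\\
\midrule
Gaussian & Gaussian or bounded & $q_p\asymp p^{3/5}$\\
Student, $\nu_F>1$ & Student, $\nu_\zeta\ge\nu_F$, $\nu_\zeta>2$ & $q_p\asymp p^{3/5}$\\
Symmetric stable, index $\nu\in(1,2)$ & Symmetric stable, index $\nu$ & $q_p\asymp p^{(\nu+1)/(3\nu-1)}$\\
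Bounded below & Any & $q_p\asymp p$\\
Student, $\nu_F>1$ & Student, $1<\nu_\zeta<\nu_F$ & $q_p=p$ for all $p$\\
Gaussian & Student or Laplace & $q_p=p$ for all $p$\\
\bottomrule
\end{tabular}
\end{center}
\end{cor}

\subsection{Comparison with Mean-Variance Spanning}

Let $q_p^{\mathrm{MV}}$ be the number of assets that appear on the long-only MV efficient frontier. Put $n_p:=p^{1/(d+1)}=p^{2/(k+4+2\omega)}$.

\begin{thm}\label{t:mv}
Suppose that Assumptions \ref{a:cs}, \ref{a:res} and \ref{a:smooth} hold, $\delta$ is fixed, $0\notin\B$, $\zeta$ has finite variance, and $F$ has a non-singular covariance matrix. Then $q_p^{\mathrm{MV}}\asymp n_p^{3/2}$. If also Assumption \ref{a:sep} holds and $G(n)=O(1/n)$, then
\[
s_p\asymp n_p,\qquad q_p^{\mathrm{MV}}\asymp s_p^{3/2},\qquad q_p\asymp s_p^{1+k/2}.
\]
\end{thm}

The last two relations do not involve $\omega$. MV investors spread along a curve in $\partial\Theta$, whereas risk averters spread over a $k$-dimensional region. For $k\ge2$, almost all the assets that risk averters need are therefore absent from the MV frontier.

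For an example, take positive loadings, Gaussian residuals and two independent factors, with $F_1$ Gaussian and $\E F_2^3\ne0$. Every loading is non-separating by the co-moment condition, and Proposition \ref{p:reg}(a) applies. For $\omega=0$, the three counts are $p^{1/3}$, $p^{1/2}$ and $p^{2/3}$. Assumption \ref{a:sep} cannot be dropped for $k\ge2$, since $q_p=q_p^{\mathrm{MV}}$ in a fully Gaussian economy.

\subsection{Dependent Residuals}

The upper bounds allow for common volatility and for dependence within small groups of firms.

\begin{prop}\label{p:dep}
Replace Assumption \ref{a:res} by the following. The residuals are integrable and, given a $\sigma$-field for which $F$ is measurable, they are centered and split into independent blocks of bounded size. In (\ref{e:G}), replace $\bar\zeta_n$ by the mean of $n$ distinct residuals, and take the supremum over their choice.

Under Assumption \ref{a:cs} with fixed $\delta$, $G(n)\to0$ implies $q_p/p\to0$ almost surely. Under Assumptions \ref{a:cs} and \ref{a:smooth}, $q_p\lesssim p\,h_p^{1+\omega}$. Moreover, $G(n)=O(1/n)$ in the following cases, where the $\zeta_i$ are i.i.d.\ and centered, and $V,Z,(\zeta_i)$ are independent:
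\begin{enumerate}
\item[(a)] $F=VZ$ and $\eps_i=V\zeta_i$, with $V\ge0$ integrable, $Z$ centered non-singular Gaussian, $\E\exp(c\zeta_i^2)<\infty$ and $0\notin\B$;
\item[(b)] $k=1$, $\B\subset(0,\infty)$ and $X_i=\delta\alpha_i+V(\beta_i+\zeta_i)$, with $V$ gamma distributed and $|\zeta_i|\le\frac14\min\B$.
\end{enumerate}
\end{prop}

Case (a) includes jointly Student returns. In case (b), returns are bounded below, as AST assume.

\section{Diversification Loss and Empirical Implications}

Following AST, put $D(z,\kappa,\lambda):=\E(z-X_\kappa)_+-\E(z-X_\lambda)_+$. The functional in their Lemma 2 is
\[
M_q:=\min_{\#I\le q}M(I),\qquad M(I):=\max_{\lambda\in\Lambda}\min_{\kappa\in\Lambda_I}\sup_zD(z,\kappa,\lambda).
\]
Here $M(I)$ is the supremum over $\U$ of the expected utility loss caused by the restriction to $I$. In our economies it matters that $I$ is chosen before $z$. If $I$ may depend on $z$, as in the form that AST use for computation, the loss already vanishes at $q=s_p$. The next result needs no tail comparison.

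\begin{thm}\label{t:loss}
Suppose that Assumptions \ref{a:cs}, \ref{a:res}, \ref{a:smooth} and \ref{a:sep} hold, $\delta$ is fixed, $\zeta$ has finite variance, and the variables $\beta'F$, $\beta\in\B$, have uniformly bounded densities. Then, for some $c>0$,
\[
M_q\asymp q^{-2/(k+2)}\qquad\text{uniformly over }1\le q\le c\,n_p^{1+k/2}.
\]
\end{thm}

Thus the loss curve is robust, while the point at which it reaches zero depends on the tails. This limits inference, for the reason identified by Bahadur and Savage (1956). Let $F$ have finite variance. Add to each residual an independent symmetric jump with tail index $3/2$ that occurs with probability $\eta$. Then $q_p=p$ by Theorem \ref{t:crit}(c), but the law of $T$ independent observations changes by at most $pT\eta$ in total variation. Without tail restrictions, no test of the null $q_p=p$ therefore has power above its size against such an economy.

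With tail restrictions, an exactly spanning set can be found without solving any portfolio problem.

\begin{cor}\label{c:screen}
Let Assumptions \ref{a:cs}, \ref{a:res} and \ref{a:smooth} hold. There is $C_*$ such that, almost surely for large $p$, the following is true of any estimates with $\max_i|\hat\theta_i-\theta_i|\le r$. The assets whose $\hat\theta_i$ lies within $C_*h_p+2r$ of the boundary of the convex hull of the estimates form a spanning set. There are at most $Cp(h_p+r)^{1+\omega}$ of them.
\end{cor}

\section{Concluding Remarks}

In a large factor economy, exact sparse spanning is decided by a comparison of idiosyncratic and systematic tails. When it holds, the assets that risk averters need lie in a thin layer at the edge of the cross-section of alphas and betas. Formula (\ref{e:h}) gives the width of that layer.

Three questions remain. We prove necessity only for independent residuals. For several factors and irregular tails, Theorem \ref{t:size} gives only an upper bound. Finally, our results concern orders of magnitude in the population. The counts reported by AST grow roughly like $p^{1/2}$, but they are in-sample figures from three different markets. Explaining them would require a theory of the spanning number of the empirical distribution.

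\section*{Appendix}

We first prove Lemmas \ref{l:union} and \ref{l:cut} and four auxiliary lemmas. The remaining results follow in their order of appearance.

\section*{Proofs}

Up to a constant, each $u\in\U$ is a mixture, of total mass at most one, of the identity and the ramps $x\mapsto-(z-x)_+$. Conversely, each ramp is a uniform limit of elements of $\U$. Hence $\sup_zD(z,\kappa,\lambda)=\sup_{u\in\U}[\E u(X_\lambda)-\E u(X_\kappa)]$.

For integrable $Z$, the function $\E u(Z)-\E u(X_\kappa)$ is affine in $u$. It is convex and continuous in $\kappa$ on the compact convex set $\Lambda_I$. The minimax theorem of Fan (1953) gives
\begin{equation}\label{e:mm}
\min_{\kappa\in\Lambda_I}\sup_{u\in\U}[\E u(Z)-\E u(X_\kappa)]=\sup_{u\in\U}\Big[\E u(Z)-\max_{\kappa\in\Lambda_I}\E u(X_\kappa)\Big].
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:union}]
Distinct portfolios have distinct returns, since the residuals are independent and non-degenerate. Strict concavity then gives uniqueness. If $I$ spans, some $\kappa\in\Lambda_I$ dominates $\lambda(u)$. It is optimal for $u$, so $\kappa=\lambda(u)$. Conversely, if $I$ contains all the supports, the right side of (\ref{e:mm}) is non-positive for every $Z=X_\lambda$.
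\end{proof}

\begin{proof}[Proof of Lemma \ref{l:cut}]
Write $\lambda=\lambda(u)$. The first-order conditions $\E[m(X_i-Y)]\le0$ read
\begin{equation}\label{e:kkt}
\ell_u(\theta_i)\le-\E[m\eps_i],\qquad\text{with equality if }\lambda_i>0.
\end{equation}
If $\lambda_i=0$, then $m$ is independent of $\eps_i$, so $\E[m\eps_i]=0$. If $\lambda_i>0$, then $m$ is strictly decreasing in $\eps_i$ given the other variables, so $\E[m\eps_i]<0$. This proves (a). For (b), concavity gives $\E u(W_\theta)-\E u(Y)\le\ell_u(\theta)\,\E u'(Y)\le0$ for all $u$. Apply (\ref{e:mm}) with $Z=W_\theta$ and all $p$ assets.
\end{proof}

For a unit vector $v$, the cap of depth $h$ is $\cp(v,h):=\{x\in\Theta:v'x\ge\max_{y\in\Theta}v'y-h\}$. An asset is said to lie in a set if its characteristic does.

\begin{lem}\label{l:geo}
Under Assumption \ref{a:cs}, almost surely for large $p$, every half-space $H$ satisfies
\begin{equation}\label{e:vc}
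\tfrac12p\,\Q(H)-\log^2p\le\#\{i\le p:\theta_i\in H\}\le2p\,\Q(H)+\log^2p .
\end{equation}
Let Assumption \ref{a:smooth} hold as well, and let $x(v)$ maximize $v'x$ over $\Theta$.
\begin{enumerate}
\item[(a)] $v'(x(v)-x)\ge c|x(v)-x|^2$ on $\Theta$. So caps of depth $h$ have diameter at most $C\sqrt h$.
\item[(b)] If $|v-w|\le\sqrt h$, then $\cp(v,h)\subset\cp(w,Ch)$.
\item[(c)] Almost surely for large $p$, the following holds for all $h\ge(\log^3p/p)^{1/d}$. Each cap of depth $h$ contains at most $Cph^d$ assets, and at least $cph^d$ if $h\le1$. The union of all these caps contains at most $Cph^{1+\omega}$ assets.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Q_p$ be the empirical law. Half-spaces form a Vapnik--Chervonenkis class. The relative deviation inequalities (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) give, with probability at least $1-2p^{-2}$ and for all $H$,
\[
\Q(H)-\Q_p(H)\le2\sqrt{t\,\Q(H)},\qquad \Q_p(H)-\Q(H)\le2\sqrt{t\,\Q_p(H)},
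\]
where $t=C\log p/p$. The inequality $2\sqrt{ty}\le y/2+2t$ and the Borel--Cantelli lemma yield (\ref{e:vc}).

By Blaschke's rolling theorem (Schneider (2014), Section 3.2), at each boundary point $\Theta$ contains a tangent ball of one fixed radius, and lies in a tangent ball of another. The outer ball gives (a). Adding (a) for $v$ and for $w$ shows that $|x(v)-x(w)|\le C|v-w|$. For $x\in\cp(v,h)$ we then get
\[
w'(x(w)-x)\le v'(x(w)-x)+|w-v|\,|x(w)-x|\le Ch,
\]
which is (b).

A cap of depth $h$ has volume at most $Ch^{1+k/2}$, and the density on it is at most $Ch^\omega$. For $h\le1$, the inner ball shows that a part of it of volume $ch^{1+k/2}$ lies at distance at least $ch$ from $\partial\Theta$. So its probability has order $h^d$, and (\ref{e:vc}) applies. Finally, for $h\le 1$ the unit sphere has a $\sqrt h$-net of size $Ch^{-k/2}$. By (b), the union of the caps is covered by that many caps of depth $Ch$. For $h>1$ the upper bounds are trivial.
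\end{proof}

Since $G(n)\ge1/n$ and $\delta\le1$, we have $h_p\ge p^{-1/(d+1)}$. So part (c) applies to every fixed multiple of $h_p$ for large $p$. From now on we work on the event of Lemma \ref{l:geo}.

The next lemma bounds the depth of every investor's cap, whatever her risk aversion.

\begin{lem}\label{l:depth}
Let Assumption \ref{a:res} hold. Suppose that every cap of depth $h$ contains at least $n$ assets, and that $G(n)\le1/3$. Then, for every $u\in\U$, the set $\Theta\cap\{\ell_u\ge0\}$ lies in a cap of depth $3h+CG(n)/\delta$.
\end{lem}

\begin{proof}
Write $\ell=\ell_u$, $\lambda=\lambda(u)$, $S=\beta_\lambda'F$ and $g=G(n)$. The set in question is the cap with direction $v=\nabla\ell/|\nabla\ell|$ and depth $\Delta=\max_\Theta\ell/|\nabla\ell|$. We may assume $\Delta>h$.

Choose $n$ assets in $\cp(v,h)$, and let $\bar\eps$ be the mean of their residuals. Since $\bar\eps\succeq\bar\zeta_n$, definition (\ref{e:G}) gives $\ES(S+2\bar\eps)\le(1+g)\ES(S)+g$ for all $\tau$. Therefore
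\[
\tilde Y:=\E Y+\frac{S+2\bar\eps+g}{1+g}\ \succeq\ \E Y+S\ \succeq\ Y .
\]
The return $\tilde Y$ need not be feasible. We use only that $\E u(\tilde Y)\ge\E u(Y)$. By concavity this implies
\[
0\le\E[m(\tilde Y-Y)]=\frac{g}{1+g}\,\E[m(1-S)]+\frac{2}{1+g}\,\E[m\bar\eps]-\E[m\eps_\lambda].
\]
We bound the three terms. As $\nabla\ell=(\delta,\gamma+\E[mF])$ and $\delta\le1$, we have $|\E[m(1-S)]|\le C|\nabla\ell|/\delta$. By (\ref{e:kkt}), $\E[m\bar\eps]\le-(\Delta-h)|\nabla\ell|$. By (\ref{e:ell}), $-\E[m\eps_\lambda]=\ell(\theta_\lambda)\le\Delta|\nabla\ell|$. Since $2/(1+g)\ge3/2$, we obtain $\frac32(\Delta-h)\le\Delta+Cg/\delta$, which gives the claim.
\end{proof}

The next lemma shows that a bound on added tail risk compounds geometrically.

\begin{lem}\label{l:iter}
Let $S,\xi_1,\xi_2,\dots$ be independent and centered, with the $\xi_j$ identically distributed. Suppose that $g\ge0$ and $1+\ES(S+\xi_1)\le(1+g)(1+\ES(S))$ for all $\tau$. Then, for all $J$ and $\tau$,
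\[
1+\ES(S+\xi_1+\dots+\xi_J)\le(1+g)^J(1+\ES(S)).
\]
\end{lem}

\begin{proof}
With $Z=S-1$, the hypothesis says $Z+\xi_1\succeq(1+g)Z$. By induction,
\[
Z+\xi_1+\dots+\xi_J\succeq(1+g)^{J-1}Z+\xi_J\succeq(1+g)^{J-1}(Z+\xi_J)\succeq(1+g)^JZ.\qedhere
\]
\end{proof}

The last lemma constructs the investors used in the lower bounds. For $b$ interior to $\B$, put
\[
a(b):=\max\{\alpha:(\alpha,b)\in\Theta\},\quad W^b:=W_{(a(b),b)},\quad \varphi_b(\alpha,\beta):=a(b)+\nabla a(b)'(\beta-b)-\alpha .
\]
Under Assumption \ref{a:smooth}, $a$ is concave and $C^2$. For $b$ in a compact subset of the interior of $\B$, the set $\Theta\cap\{\varphi_b\le t\}$ is a cap of depth between $ct$ and $t$. Concavity and Lemma \ref{l:geo}(a) give, on $\Theta$,
\begin{equation}\label{e:phi}
\varphi_b(\alpha,\beta)\ge a(\beta)-\alpha\ge0,\qquad \varphi_b(\alpha,\beta)\ge c|\beta-b|^2 .
\end{equation}

\begin{lem}\label{l:test}
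Let Assumptions \ref{a:cs}, \ref{a:res}, \ref{a:smooth} and \ref{a:sep} hold. There are a closed ball $N$ around $\beta_*$, interior to $\B$, and a constant $c_0>0$ with the following property. For large $p$, every $b\in N$ and every $w\in\R^k$ with $|w|\le c_0$, there is $u\in\U$ with $|u''|\le C$ such that, for all $\lambda\in\Lambda$,
\begin{equation}\label{e:gap}
\E u(W^b)-\E u(X_\lambda)\ge c\,\delta\sum_i\lambda_i\varphi_b(\theta_i)+w'(b-\beta_\lambda)+c|\lambda|^2 .
\end{equation}
\end{lem}

\begin{proof}
We (i) construct $u$, (ii) compute the first-order term, and (iii) bound the remainder.

(i) Put $V^b:=\delta\nabla a(b)+\gamma+F$. Let $W^*,V^*$ be the values of $W^b,V^b$ at $(\delta,b)=(\delta_*,\beta_*)$. Optimality of $\beta_*$ gives $\E[u_*'(W^*)V^*]=0$.

The vectors $\E[\psi(W^*)V^*]$, for smooth compactly supported $\psi$, span $\R^k$. Otherwise $\E[v'V^*|W^*]=0$ for some $v\ne0$. Taking expectations gives $v'\E V^*=0$, and then $\E[v'F|\beta_*'F]=0$, which Assumption \ref{a:sep} excludes. Choose $\psi_1,\dots,\psi_k$ that give a basis.

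Now set $u':=u_*'+\sum_jt_j\psi_j$, where $t\in\R^k$ solves the linear system
\[
\E[u'(W^b)V^b]=w .
\]
Its coefficients are continuous in $(\delta,b)$ by dominated convergence. So the solution exists near $(\delta,b,w)=(\delta_*,\beta_*,0)$ and tends to zero at that point. In a small enough neighborhood, $u\in\U$, $u'\ge u_*'/2$ and $2u_*''\le u''\le u_*''/2$.

(ii) Since $\E[\eps_i|F]=0$,
\[
\E[u'(W^b)(W^b-X_i)]=\delta\,\varphi_b(\theta_i)\,\E u'(W^b)+w'(b-\beta_i).
\]
As $\E u'(W^b)\ge c$, this gives the first two terms of (\ref{e:gap}).

(iii) Choose $L$ with $\Pp(|W^b|\le L)\ge1/2$ for all $b$ and $\delta$. Let $H$ be the even convex function with $H(0)=0$ and $H''=1_{[-1,1]}$. The remainder $u(x)+u'(x)y-u(x+y)$ is non-negative, and is at least $cH(y)$ when $|x|\le L$.

Given $F$, we have $X_\lambda-W^b=y_0+\eps_\lambda$ with $y_0$ constant. By Jensen's inequality, $\E H(y_0+\eps_\lambda)\ge H(\E|y_0+\eps_\lambda|)$. Moreover,
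\[
\E|y_0+\eps_\lambda|\ge\max\{|y_0|,\ \E|\eps_\lambda|-|y_0|\}\ge\tfrac12\E|\eps_\lambda| .
\]
The Marcinkiewicz--Zygmund inequality, Jensen's inequality and $\E|\eps_i|\ge\rho\E|\zeta|$ give
\[
\E|\eps_\lambda|\ge c\,\E\Big(\sum_i\lambda_i^2\eps_i^2\Big)^{1/2}\ge c\Big(\sum_i\lambda_i^2(\E|\eps_i|)^2\Big)^{1/2}\ge c|\lambda| .
\]
So the expected remainder is at least $c|\lambda|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:crit}]
Fix an interior point $\theta_0$ of $\Theta$ with loading $\beta_0$, and put $S_0:=\beta_0'F$. For $h\in(0,1)$, let $\Theta_h:=(1-h)\Theta+h\theta_0$. Each point of $\Theta_h$ is the center of a ball of radius $ch$ inside $\Theta$. Hence every half-space that meets $\Theta_h$ has probability at least some $c_h>0$. By (\ref{e:vc}), it contains at least $c_hp/3$ assets for large $p$.

(a) Subadditivity and Assumption \ref{a:bench} give $G(n)\le1/n+2(1+C_0)R(n)\to0$. Fix $h\in(0,1)$ and choose $n$ with $G(n)\le\min\{1/3,\delta h\}$. Every cap of depth $h$ meets $\Theta_{ch}$, so it contains $n$ assets for large $p$. By Lemmas \ref{l:cut} and \ref{l:depth}, every asset that is held lies within $Ch$ of $\partial\Theta$. Lemma \ref{l:union} and the law of large numbers give
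\[
\limsup_p q_p/p\le\Q\{\mathrm{dist}(\theta,\partial\Theta)\le Ch\}.
\]
Let $h\to0$ along a sequence.

(b) Fix a small $h$. Suppose that, for some large $p$, $s_p<c_hp/3$. We (i) find a portfolio that dominates a small perturbation of its own systematic part, (ii) bound the tail risk added by its residual, and (iii) compound this bound to get $\inf_nR(n)\le Ch$.

(i) By Lemma \ref{l:cut}(a), every $\ell_u$ is non-positive on $\Theta_h$. By Lemma \ref{l:cut}(b), the correspondence
\[
\lambda\mapsto\{\kappa\in\Lambda:X_\kappa\succeq W_{(1-h)\theta_\lambda+h\theta_0}\}
\]
has non-empty values. They are convex by concavity of the utilities, and the graph is closed. Kakutani's theorem gives a fixed point $\lambda$.

(ii) Put $S:=\beta_\lambda'F$ and $\xi:=\rho\bar\zeta_p$, and let $C_1$ bound $|\E W_\theta-\E W_{\theta_0}|$ on $\Theta$. By (\ref{e:conc}) and the fixed point property, for all $\tau$,
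\[
\ES(S)\le\ES(S+\xi)\le\ES(S+\eps_\lambda)\le(1-h)\ES(S)+h\ES(S_0)+C_1h .
\]
The outer terms give $\ES(S)\le\ES(S_0)+C_1$. With Assumption \ref{a:bench}, we also get
\[
1+\ES(S+\xi)\le(1+g)(1+\ES(S)),\qquad g:=(C_0+C_1)h .
\]

(iii) Take $h$ so small that $g\le1$, and let $J=\lceil1/g\rceil$. Then $(1+g)^J\le\exp(2)<8$. A sum of $J$ independent copies of $\xi$ has the law of $J\rho\bar\zeta_{pJ}$. Lemma \ref{l:iter} gives
\[
J\rho\,\ES(\bar\zeta_{pJ})\le\ES(S+J\rho\bar\zeta_{pJ})\le8(1+\ES(S))\le8(1+C_1)(1+\ES(S_0)).
\]
So $R(pJ)\le Ch$, with $C$ independent of $h$. If $R$ does not tend to zero, its infimum is positive, and we get a contradiction for small $h$. Hence $s_p\ge c_hp/3$ for all large $p$.

(c) If nobody holds asset $j$, Lemma \ref{l:cut} gives $\lambda$ with $X_\lambda\succeq W_{\theta_j}$. Then, for all $\tau$,
\[
\rho\,\ES(\bar\zeta_p)\le\ES(\eps_\lambda)\le\ES(\beta_\lambda'F+\eps_\lambda)\le\ES(\beta_j'F)+\E X_\lambda-\E X_j .
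\]
So the supremum in (c) is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:size}]
We first prove the upper bounds. We then show that every point of a strip of width $ch_p$ is acceptable to some investor, and count the assets in the strip.

\emph{Upper bounds.} We claim that every set $\Theta\cap\{\ell_u\ge0\}$ lies in a cap of depth $Ch_p$. This is trivial if $h_p$ exceeds a fixed small constant. Otherwise, let $n$ attain the minimum in (\ref{e:h}). Then $n\le ph_p^d$ and $G(n)\le\delta h_p\le1/3$. By Lemma \ref{l:geo}(c), every cap of depth $Ch_p$ contains $n$ assets, and Lemma \ref{l:depth} proves the claim. Both upper bounds follow from Lemmas \ref{l:union}, \ref{l:cut}(a) and \ref{l:geo}(c).

\emph{The strip.} Put $\eta:=c_*h_p$, with $c_*\le1$ to be chosen. Let $\theta=(\alpha,b)\in\Theta$ satisfy $b\in N$ and $a(b)-\alpha\le\eta$. We claim that $\ell_u(\theta)>0$ for some $u$. The constants below do not depend on $c_*$.

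Suppose not. By Lemma \ref{l:cut}(b), $X_\lambda\succeq W_\theta$ for some $\lambda$. Since $u'\le1$, the left side of (\ref{e:gap}) is at most $\delta\eta$ for every $u\in\U$. Taking $w$ of norm $c_0$ in the direction of $b-\beta_\lambda$ gives
\begin{equation}\label{e:three}
\sum_i\lambda_i\varphi_b(\theta_i)\le C\eta,\qquad|\beta_\lambda-b|\le C\delta\eta,\qquad|\lambda|^2\le C\delta\eta .
\end{equation}
By Markov's inequality, half of the weight of $\lambda$ lies in a cap of depth $C\eta$. Let $n$ be the number of assets in that cap. Lemma \ref{l:geo}(c) and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:n}
n\le Cp\eta^d,\qquad 1/n\le4|\lambda|^2\le C\delta\eta .
\end{equation}

We next show that $G(Jn)\le C\delta\eta$ for a fixed integer $J$. In case (ii), this is immediate from (\ref{e:n}).

In case (i), put $S:=\beta_\lambda F$ and $\xi:=\frac\rho2\bar\zeta_n$. From $\varphi_b(\theta_\lambda)\ge0$ and (\ref{e:three}), we get $\E X_\lambda-\E W_\theta\le C\delta\eta$. Hence, by (\ref{e:conc}),
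\[
\ES(S+\xi)\le\ES(S+\eps_\lambda)\le\frac{b}{\beta_\lambda}\ES(S)+C\delta\eta\le\ES(S)+C\delta\eta\,(1+\ES(S)).
\]
Fix $J\ge4\max\B/(\rho\min\B)$. Lemma \ref{l:iter} gives
\[
\ES\big(S+\tfrac{J\rho}2\bar\zeta_{Jn}\big)-\ES(S)\le C\delta\eta\,(1+\ES(S)).
\]
For any $\beta\in\B$, multiply by $\beta/\beta_\lambda$. The coefficient of $\bar\zeta_{Jn}$ is then at least $2$, and reducing it to $2$ does not increase the left side. With (\ref{e:n}), this gives $G(Jn)\le C\delta\eta$.

In both cases, (\ref{e:h}) and (\ref{e:n}) now yield $h_p\le(Jn/p)^{1/d}+G(Jn)/\delta\le Cc_*h_p$. This is false for small $c_*$, which proves the claim.

\emph{Counting.} By Lemma \ref{l:cut}(a), every asset in the strip is held by some investor. Reduce $c_*$ if necessary. By (\ref{e:phi}), the strip contains $c\eta^{-k/2}$ disjoint caps $\{\varphi_b\le\eta\}$, obtained by spacing their centers $b$ at distance $C\sqrt\eta$ in the inner half of $N$. Each contains $cp\eta^d$ assets, so $q_p\ge cp\,h_p^{1+\omega}$.

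Finally, the point $(a(\beta_*)-\eta,\beta_*)$ is at distance at least $c\eta$ from $\partial\Theta$. An investor with $\ell_u>0$ there holds all the assets in a cap of depth $c\eta$. So $s_p\ge cp\,h_p^d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:reg}]
It suffices to show $S+2\bar\zeta_n\succeq(1+g)S-g$ with $g=C/n$ for large $n$. Indeed, the independent centered remainder $S'$ satisfies $S'\succeq(1+g)S'$, and the two relations can be added.

(a) Let $Z$ be standard normal. For $\tau\le1/2$, we have $\ES(\pm\zeta)\le C\sqrt{\log(1/\tau)}\le C\,\ES(Z)$. The identity $\tau\ES(\zeta)=(1-\tau)\mathrm{ES}_{1-\tau}(-\zeta)$ extends the comparison to all $\tau$. So $\zeta\succeq CZ$, and hence $\bar\zeta_n\succeq CZ/\sqrt n$. Therefore $S+2\bar\zeta_n\succeq(1+C/n)S$.

For (b) and (c), put $L(z):=\E(z-S)_+$, $y:=-2\bar\zeta_n$ and
\[
r(z,y):=L(z+y)-L(z)-y\Phi(z),\qquad K(z):=\E[(1-S)1\{S\le z\}]\ge\Phi(z).
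\]
We have $\E(z-S-2\bar\zeta_n)_+=L(z)+\E r(z,y)$ and $\E(z-(1+g)S+g)_+\ge L(z)+gK(z)$. So it suffices to show $\E r(z,y)\le CK(z)/n$ for all $z$.

(b) Gronwall's inequality gives $\Phi(z+t)\le e^{C|t|}\Phi(z)$. Hence $r(z,y)\le Cy^2e^{C|y|}\Phi(z)$. For large $n$, $\E[y^2e^{C|y|}]\le(\E y^4\,\E e^{2C|y|})^{1/2}\le C/n$.

(c) For $z\ge-2$, we have $r\le Cy^2$ and $K(z)\ge\Phi(-2)\ge c$. Now let $z=-x<-2$, so that $K(z)\ge cx^{1-\nu}$. If $y\le x/2$, then $r\le Cy^2x^{-\nu-1}$. If $y>x/2$, then $r\le y$. It remains to show $\Pp(y>t)\le Cn^{-1}t^{-\nu}$ for $t\ge1$, since integration then gives $\E[y1\{y>x/2\}]\le Cn^{-1}x^{1-\nu}$.

For $\nu\le2$, this follows from Chebyshev's inequality. For $\nu>2$, we use the inequality of Fuk and Nagaev (1971): independent centered $Y_i$ with total variance $B$ satisfy, for all $s,j>0$,
\[
\Pp\Big(\sum_iY_i\ge s\Big)\le\sum_i\Pp(Y_i>s/j)+(ejB/s^2)^j .
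\]
With $j=\nu/2$ and $s=nt/2$, we get $\Pp(y>t)\le C(n^{1-\nu}+n^{-\nu/2})t^{-\nu}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:table}]
Here $d=3/2$. The first two rows follow from Proposition \ref{p:reg} and Theorem \ref{t:size}. In the third, $\beta F+2\bar\zeta_n$ has the law of $(\beta^\nu+Cn^{1-\nu})^{1/\nu}F$. So $G(n)$ has order $n^{1-\nu}$, and $h_p\asymp p^{-2(\nu-1)/(3\nu-1)}$. Theorem \ref{t:size}(i) applies. The fourth row follows from Theorem \ref{t:crit}(b). The last two follow from Theorem \ref{t:crit}(c), because $\ES(\bar\zeta_p)\ge\ES(\zeta)/p$ and $\ES(\zeta)/\ES(F)\to\infty$ as $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mv}]
The orders of $s_p$ and $q_p$ come from Theorem \ref{t:size}. For $q_p^{\mathrm{MV}}$, we (i) bound the depth of the MV caps, (ii) show that they follow a Lipschitz curve, and (iii) count them. Put $h:=1/n_p$, so that $ph^d=1/h$.

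(i) Let $\Sigma$ be the covariance matrix of $F$, and let $\sigma_i^2=\mathrm{Var}\,\eps_i\in[c,C]$. Put $f_t(\theta):=(1-t)\E W_\theta-\frac t2\beta'\Sigma\beta$. The MV efficient portfolios are the maximizers of $f_t(\theta_\lambda)-\frac t2\sum_i\sigma_i^2\lambda_i^2$ for $t\in(0,1]$. The almost surely unique asset of highest mean is obtained for small $t$.

The first-order conditions read $t\sigma_i^2\lambda_i=\ell(\theta_i)_+$, where $\ell$ is affine with gradient $\nabla f_t(\theta_\lambda)$. Since $0\notin\B$, this gradient does not vanish on $[0,1]\times\Theta$. So its norm lies in $[c,C]$. Let $v$ be its direction, and let $\Delta$ be the depth of the cap $\{\ell\ge0\}$. As $\cp(v,h)$ contains $c/h$ assets,
\[
C\ge\sum_i\ell(\theta_i)_+\ge c(\Delta-h)_+/h .
\]
Hence the assets held, and their average $\theta_\lambda$, lie in $\cp(v,Ch)$.

(ii) Let $\theta^t$ maximize $f_t$ on $\Theta$, and let $v^t$ be the direction of the gradient there. Then $\theta^t=x(v^t)$. Concavity and Lemma \ref{l:geo}(a) give
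\[
f_t(\theta^t)-f_t(x)\ge c|\theta^t-x|^2\qquad\text{on }\Theta .
\]
Adding this inequality for two values $s,t$ gives $c|\theta^t-\theta^s|^2\le C|t-s|\,|\theta^t-\theta^s|$. So $\theta^t$ and $v^t$ are Lipschitz in $t$. Also,
\[
f_t(\theta^t)-f_t(\theta_\lambda)\le\nabla f_t(\theta_\lambda)'(\theta^t-\theta_\lambda)\le Ch .
\]
Thus $|\theta_\lambda-\theta^t|\le C\sqrt h$ and $|v-v^t|\le C\sqrt h$.

(iii) By Lemma \ref{l:geo}(b), $Ch^{-1/2}$ caps of depth $Ch$ cover all the assets held. So $q_p^{\mathrm{MV}}\le Ch^{-3/2}$.

For $t\ge1/2$, we have $\lambda_i\le Ch$. So at least $c/h$ assets are held, all within $C\sqrt h$ of $\theta^t$. The first coordinate of $v^{1/2}$ is positive and that of $v^1$ is zero. As normals are unique, $\theta^{1/2}\ne\theta^1$. By continuity, there are $ch^{-1/2}$ values of $t\in[1/2,1]$ with disjoint supports. So $q_p^{\mathrm{MV}}\ge ch^{-3/2}$.
\end{proof}

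\begin{proof}[Proof of Proposition \ref{p:dep}]
Select one optimal portfolio for each $u$. By (\ref{e:mm}), the union of their supports spans. Conditions (\ref{e:kkt}) remain valid. So does Lemma \ref{l:depth}, whose proof uses only (\ref{e:kkt}), $\E[\eps_i|F]=0$ and the bound on $\ES(S+2\bar\eps)$.

Let $A$ be a block with positive weight. Condition on the $\sigma$-field and on the other blocks. Then $m$ is decreasing in the centered variable $\sum_{i\in A}\lambda_i\eps_i$. By (\ref{e:kkt}), $\sum_{i\in A}\lambda_i\ell_u(\theta_i)\ge0$, so some member of $A$ has $\ell_u(\theta_i)\ge0$. The upper bounds on $q_p$ in Theorems \ref{t:crit}(a) and \ref{t:size} were obtained by counting such assets. They therefore hold after multiplication by the maximal block size.

In case (a), condition on $V$ and use the relation $S+2\bar\zeta_n\succeq(1+C/n)S$ from the proof of Proposition \ref{p:reg}(a).

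In case (b), $\gamma+F=V$. Let $f$ be the density of $V$, and fix $z>0$. The function $\psi(t):=\E(z-tV)_+$ has $\psi''(t)=v^2f(v)/t$ with $v=z/t$. A gamma law satisfies $v^2f(v)\le C\Pp(V\le v/2)$. So $\psi''(t)\le C\Pp(\beta V\le z)$ for $t\ge\beta/2$. Taylor's formula gives
\[
\E\psi(\beta+2\bar\zeta_n)\le\psi(\beta)+\frac Cn\Pp(\beta V\le z)\le\E(z+C/n-\beta V)_+ .
\]
For $z\le0$ the left side is zero. Hence $V(\beta+2\bar\zeta_n)\succeq\beta V-C/n$, and $G(n)=O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:loss}]
We (i) build a set of $Ch^{-1-k/2}$ assets with loss at most $Ch$, and (ii) show that loss $h$ requires $ch^{-1-k/2}$ assets.

(i) Let $C/n_p\le h\le1$. Take a $\sqrt h$-net of $Ch^{-k/2}$ directions. In each corresponding cap of depth $h$, select $\lceil1/h\rceil$ assets, which Lemma \ref{l:geo}(c) allows. Form an equally weighted basket from each selection.

By Lemma \ref{l:geo}(b), every cap of depth $Ch$ contains the characteristic of a basket. Comparing support functions, the convex hull of these characteristics is within $Ch$ of every point of $\Theta$. Given $\lambda$, choose a mixture $\kappa$ of baskets with $|\theta_\kappa-\theta_\lambda|\le Ch$. All its weights are at most $h$, so $\E\eps_\kappa^2\le Ch$. The density bound and Taylor's formula give, for all $z$,
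\[
\E(z-X_\kappa)_+\le\E(z-W_{\theta_\kappa})_++Ch\le\E(z-W_{\theta_\lambda})_++Ch\le\E(z-X_\lambda)_++Ch .
\]
Taking $h=Cq^{-2/(k+2)}$ proves the upper bound. If this $h$ exceeds one, use $M_q\le2\max_i\E|X_i|\le C$.

(ii) Let $1/n_p\le h\le h_0$, where $h_0$ is a small constant, and suppose that $M(I)\le h$. Take $b_1$ in the inner half of $N$. Let $\lambda$ put equal weights on the assets in the cap $\{\varphi_{b_1}\le h\}$, of which there are at least $c/h$. Put $b:=\beta_\lambda$. By (\ref{e:phi}), $|b-b_1|\le C\sqrt h$ and $a(b)-\alpha_\lambda\le h$. In particular, $b\in N$.

Let $u$ be given by Lemma \ref{l:test} for this $b$ and $w=0$. Since $u'\le1$ and $|u''|\le C$,
\[
\E u(W^b)-\E u(X_\lambda)\le h+C|\lambda|^2\le Ch .
\]
As $M(I)\le h$, some $\kappa\in\Lambda_I$ also satisfies $\E u(W^b)-\E u(X_\kappa)\le Ch$. By (\ref{e:gap}), $|\kappa|^2\le Ch$, and half of the weight of $\kappa$ lies in $\{\varphi_b\le Ch\}$. So $I$ contains at least $c/h$ assets with $|\beta_i-b_1|\le C\sqrt h$.

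There are $ch^{-k/2}$ choices of $b_1$ for which these sets are disjoint. Hence $\#I\ge c_1h^{-1-k/2}$. Taking $h=\min\{h_0,(c_1/(2q))^{2/(k+2)}\}$ gives $M_q>h$. Both choices of $h$ are admissible for $q\le c\,n_p^{1+k/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:screen}]
By the proof of Theorem \ref{t:size}, an asset $i$ that is held lies in some $\cp(v,C_*h_p)$. Then $v'\hat\theta_i\ge\max_jv'\hat\theta_j-C_*h_p-2r$, so it is selected. Conversely, a selected asset satisfies this inequality for some unit $v$. Since $\cp(v,h_p)$ contains an asset, it lies in $\cp(v,(C_*+1)h_p+4r)$. Apply Lemma \ref{l:geo}(c).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHPT} Arvanitis, S., Hallam, M., Post, T., and Topaloglou, N., 2019. Stochastic Spanning. Journal of Business and Economic Statistics 37(4), 573-585.

\bibitem{AST} Arvanitis, S., Scaillet, O., and Topaloglou, N., 2024. Sparse Spanning Portfolios and Under-Diversification with Second-Order Stochastic Dominance. arXiv:2402.01951.

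\bibitem{BS} Bahadur, R., and Savage, L., 1956. The Nonexistence of Certain Statistical Procedures in Nonparametric Problems. Annals of Mathematical Statistics 27, 1115-1122.

\bibitem{BL} B\'ar\'any, I., and Larman, D., 1988. Convex Bodies, Economic Cap Coverings, Random Polytopes. Mathematika 35, 274-291.

\bibitem{BBL} Boucheron, S., Bousquet, O., and Lugosi, G., 2005. Theory of Classification: A Survey of Some Recent Advances. ESAIM: Probability and Statistics 9, 323-375.

\bibitem{CST} Clarke, R., de Silva, H., and Thorley, S., 2011. Minimum-Variance Portfolio Composition. Journal of Portfolio Management 37(2), 31-45.

\bibitem{Du} Dudley, R., 1974. Metric Entropy of Some Classes of Sets with Differentiable Boundaries. Journal of Approximation Theory 10, 227-236.

\bibitem{Dy} Dybvig, P., 1983. An Explicit Bound on Individual Assets' Deviations from APT Pricing in a Finite Economy. Journal of Financial Economics 12, 483-496.

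\bibitem{EG} Elton, E., and Gruber, M., 1977. Risk Reduction and Portfolio Size: An Analytical Solution. Journal of Business 50, 415-437.

\bibitem{EGP} Elton, E., Gruber, M., and Padberg, M., 1976. Simple Criteria for Optimal Portfolio Selection. Journal of Finance 31, 1341-1357.

\bibitem{EA} Evans, J., and Archer, S., 1968. Diversification and the Reduction of Dispersion: An Empirical Analysis. Journal of Finance 23, 761-767.

\bibitem{Fa} Fan, K., 1953. Minimax Theorems. Proceedings of the National Academy of Sciences 39, 42-47.

\bibitem{FS} F\"ollmer, H., and Schied, A., 2016. \textit{Stochastic Finance: An Introduction in Discrete Time}. 4th edition, De Gruyter.

\bibitem{FN} Fuk, D., and Nagaev, S., 1971. Probability Inequalities for Sums of Independent Random Variables. Theory of Probability and Its Applications 16, 643-660.

\bibitem{Go} Gordy, M., 2003. A Risk-Factor Model Foundation for Ratings-Based Bank Capital Rules. Journal of Financial Intermediation 12, 199-232.

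\bibitem{GLS} Gouri\'eroux, C., Laurent, J.-P., and Scaillet, O., 2000. Sensitivity Analysis of Values at Risk. Journal of Empirical Finance 7, 225-245.

\bibitem{GT} Grinblatt, M., and Titman, S., 1983. Factor Pricing in a Finite Economy. Journal of Financial Economics 12, 497-507.

\bibitem{GKS} Gunther, N., Kercheval, A., and Sowunmi, O., 2026. Understanding the Long-Only Minimum Variance Portfolio. arXiv:2603.07692.

\bibitem{HV} Hyung, N., and de Vries, C., 2005. Portfolio Diversification Effects of Downside Risk. Journal of Financial Econometrics 3, 107-125.

\bibitem{KS} Kercheval, A., and Sowunmi, O., 2026. The Long-Only Minimum Variance Portfolio in a One-Factor Market: Theory and Asymptotics. arXiv:2604.09986.

\bibitem{LMZ} Laureti, P., Medo, M., and Zhang, Y.-C., 2010. Analysis of Kelly-Optimal Portfolios. Quantitative Finance 10, 689-697.

\bibitem{PST} Pomatto, L., Strack, P., and Tamuz, O., 2020. Stochastic Dominance under Independent Noise. Journal of Political Economy 128, 1877-1900.

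\bibitem{Po} Post, T., 2002. A Stochastic Dominance Approach to Spanning. ERIM Report ERS-2002-01-F\&A.

\bibitem{R76} Ross, S., 1976. The Arbitrage Theory of Capital Asset Pricing. Journal of Economic Theory 13, 341-360.

\bibitem{R78} Ross, S., 1978. Mutual Fund Separation in Financial Theory: The Separating Distributions. Journal of Economic Theory 17, 254-286.

\bibitem{Sa} Samuelson, P., 1967. General Proof that Diversification Pays. Journal of Financial and Quantitative Analysis 2, 1-13.

\bibitem{Sc} Schneider, R., 2014. \textit{Convex Bodies: The Brunn--Minkowski Theory}. 2nd edition, Cambridge University Press.

\end{thebibliography}
\end{document}
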